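# The Complexity of Finding a Gaussian Smoothing Schedule

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian smoothing can lead gradient descent to a global minimizer if the smoothing radii are chosen well. Starnes and Webster give conditions under which good radii exist, but no way to find them. We determine the cost of this search.

We consider $\kappa$-smooth objectives on $\mathbb R^d$ that become strongly convex at a known radius. Along an unknown decreasing sequence of radii, each smoothed global minimizer lies well inside a ball of strong convexity around the next. For $\kappa$ polynomial in $d$, we construct a family on which the right $O(d)$ radii reach the minimizer in polynomially many steps. Yet every randomized algorithm with exact access to smoothed values and gradients needs $\Omega(2^d/d^2)$ queries. Locating the minimizer is also NP-hard when all smoothings have closed forms.

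The cost is governed by the margin $\gamma$ by which the intermediate minimizers are global. Given exact queries and a known margin, we find a successful schedule with $\gamma^{-1/2}$ queries, up to logarithms and powers of $\kappa$. For $\kappa$ at least a fixed power of $d$, this is optimal until it reaches $\kappa^{\Theta(d)}$, the cost of grid search.

## 1 Introduction

Continuation methods minimize a nonconvex function $f:\mathbb R^d\to\mathbb R$ by working through a sequence of simpler functions. In Gaussian smoothing these are

$$
f_\sigma(x)=\pi^{-d/2}\int_{\mathbb R^d}f(x+\sigma u)\,e^{-\|u\|^2}\,du,\qquad \sigma\ge0 .
$$

The method GSmoothSGD of Starnes and Webster [1] takes a *schedule* $s_1,s_2,\dots$ of radii and steps along sampled gradients of $f_{s_t}$. With one sample, or with full batches, the update is

$$
x_t=x_{t-1}-\eta\nabla f_{s_t}(x_{t-1}).\tag{1}
$$

The result of [1] that shows an advantage over SGD is its Proposition 3.1. Suppose that $f_{\sigma_1}$ is convex. Suppose also that, along some radii $\sigma_1>\dots>\sigma_N=0$, each smoothed function has a unique minimizer lying in the interior of the basin of attraction of the next. Then from every initial point, some schedule reaches the global minimizer of $f$. The authors point out that their argument does not construct this schedule.

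We ask whether the proposition can be made constructive at a reasonable cost. To exclude easy obstructions, we strengthen its hypothesis: each minimizer must lie, with room to spare, in a ball on which the next function is strongly convex. We call such a sequence of radii a *ladder*. A known ladder can be followed quickly, even with rounded radii and inexact gradients. The question is how hard it is to proceed when the radii are unknown.

Our contributions are the following.

- We prove a lower bound of $\Omega(2^d/d^2)$ exact smoothed queries, for polynomially conditioned objectives with a ladder of $O(d)$ radii (Section 3).
- We show that locating the minimizer of such an objective is NP-hard, even when every $f_\sigma$ has a closed form (Section 3).
- We give an algorithm that finds a successful schedule from exact queries, when the minimizers on the ladder are global by a known margin $\gamma$ (Section 4).
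- We show that, with $\kappa\ge d^{C}$ bounding the conditioning, the query complexity is $\min\{\gamma^{-1/2},\kappa^{\Theta(d)}\}$ up to powers of $\kappa$ (Section 4).

**Remark 1.1.** The hard objectives have one sample, so the lower bounds owe nothing to sampling noise. They are worst-case constructions, and we make no claim about the losses of particular neural networks.

### 1.1 Related Works

Optimization by gradually removing a smoothing goes back at least to Blake and Zisserman [2]. For the Gaussian case, see Wu [3] and Mobahi and Fisher [4].

The guarantee closest to our setting is that of Hazan, Levy and Shalev-Shwartz [5]. They assume local strong convexity and nearby consecutive minimizers when the radius is halved, so their assumption supplies the schedule. A ladder asks for similar properties along radii that are not disclosed. Yi et al. [6] prove global convergence for a diffusion-style smoothing under structural assumptions on the landscape. The nonconvex results in [7, 8] allow flexible schedules but concern stationarity. We know of no earlier lower bound on the cost of finding a schedule that is promised to exist.

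Our algorithm keeps several points at each radius, as does the ensemble method of Dunlavy and O'Leary [9]. The new element is a pruning rule that provably retains a point of the unknown ladder. The bound on the number of survivors adapts the slope-counting argument for piecewise linear approximation of convex functions; see Rote [10].

Jo [11] gives an example in which the smoothed global minimizer jumps as the radius varies. Enciso, García-Ferrero and Peralta-Salas [12] show that local hot spots of the heat equation can approximately follow prescribed curves. We need polynomial bounds and control of global minimizers, and we use a different, explicit construction. In it, exponentially many wells take turns being optimal, a phenomenon familiar from parametric optimization [13].

Hiding one deep well among many is a classical lower-bound device [14], also studied for general linear information [15]. Exact smoothed queries detect every well, so we conceal the deep one among random depths. The relative entropy calculation for this step is standard in adaptive sensing [16, 17].

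## 2 Background and preliminaries

A function is $\kappa$-smooth if its gradient is $\kappa$-Lipschitz. We write $B(x,r)$ for a closed Euclidean ball and use operator norms for matrices. Throughout, $\kappa\ge\max\{d,2\}$, $0<\gamma\le1/10$, and the step size in (1) is $\eta=1/\kappa$. The letter $C$ denotes absolute constants.

We first collect some standard estimates; compare [8, 18]. The proofs for this section are in Appendix A.

**Lemma 2.1.** *Let $f$ be $\kappa$-smooth. Then so is every $f_\sigma$, and the following hold at every point.*

*(a) $\|\nabla f_\sigma-\nabla f_\tau\|\le\kappa\sqrt d\,|\sigma-\tau|$ and $|f_\sigma-f|\le\kappa d\sigma^2/4$.*

*(b) $\|\nabla^2f_\sigma-\nabla^2f_\tau\|\le\kappa\sqrt{2d}\,|\log(\sigma/\tau)|$ for $\sigma,\tau>0$.*

*(c) If a measurable function $R$ satisfies $|R|\le B$, then $\|\nabla R_\sigma\|\le2B/\sigma$ and $\|\nabla^2R_\sigma\|\le4B/\sigma^2$.*

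**Definition 2.1.** Radii $\kappa=\sigma_1>\dots>\sigma_N=0$ form a *ladder with margin $\gamma$* for $f$ if each $f_{\sigma_k}$ has a global minimizer $x_k^\star$ and:

- **(L1)** $f_{\sigma_1}$ is $1$-strongly convex on $B_1=\mathbb R^d$, and $\|x_1^\star\|\le\kappa$.
- **(L2)** For $k\ge2$, $f_{\sigma_k}$ is $1$-strongly convex on $B_k=B\big(x_k^\star,\ \|x_k^\star-x_{k-1}^\star\|+1\big)$.
- **(L3)** For every $k$, $f_{\sigma_k}(x)\ge f_{\sigma_k}(x_k^\star)+\gamma$ whenever $\|x-x_k^\star\|\ge1$.

The class $\mathcal F(d,\kappa,\gamma)$ consists of the $\kappa$-smooth functions on $\mathbb R^d$ that have such a ladder.

The constants $1$ in this definition fix the units of length and of function value. The conditions make each $x_k^\star$ unique. The next lemma shows that a known ladder is easy to use.

**Lemma 2.2.** *Let $f\in\mathcal F(d,\kappa,\gamma)$.*

*(a) $\sum_{k=2}^N\|x_k^\star-x_{k-1}^\star\|\le\kappa^3$.*

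*(b) Let $x_0\in B_k$ and $x_t=x_{t-1}-\eta\big(\nabla f_{\sigma_k}(x_{t-1})+e_t\big)$, where $\|e_t\|\le\delta\le1$. Then $x_t\in B_k$ for all $t$, and*

$$
\|x_t-x_k^\star\|\le(1-\eta)^t\|x_0-x_k^\star\|+\delta .
$$

Since $B(x_{k-1}^\star,1)\subseteq B_k$, every $f\in\mathcal F(d,\kappa,\gamma)$ satisfies the hypotheses of [1, Proposition 3.1] with one sample.

Starting at the origin, $O(\kappa\log\kappa)$ steps at each radius bring the iterates into $B(x_N^\star,1)$. From there, gradient descent on $f$ converges linearly. The passage down the ladder tolerates gradient errors of size $1/2$. By Lemma 2.1(a), the radii can therefore be rounded to multiples of $1/(2\kappa^2)$, so $O(N\log\kappa)$ bits describe a successful schedule.

A *query* is a pair $(x,\sigma)$ with $\sigma\ge0$. Its answer is the exact pair $\big(f_\sigma(x),\nabla f_\sigma(x)\big)$. Algorithms know $d,\kappa,\gamma$ and may be adaptive and randomized. An algorithm *solves* $f$ if, with probability at least $2/3$, it returns a point $x$ with $f(x)\le\min f+1/10$.

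## 3 Hardness of finding a schedule

Our first result shows that a short ladder does not make the problem tractable.

**Theorem 3.1.** *There is an absolute constant $C_0$ with the following property. Let $n\ge1$, $q\ge2$ and $d\ge n+2$ be integers, let $\kappa\ge(dq)^{C_0}$, and put $\gamma=q^{-2n}/200$. Suppose that an algorithm making at most $Q$ queries solves every $f\in\mathcal F(d,\kappa,\gamma)$ that has a ladder of at most $32qn+1$ radii. Then*

$$
Q\ge\frac{q^n}{1152\,(d+1)\log(24q^n)} .
$$

Take $q=2$, $n=d-2$ and $\kappa=(2d)^{C_0}$. With the right $O(d)$ radii, iteration (1) succeeds in polynomially many steps. Without them, every algorithm needs $\Omega(2^d/d^2)$ queries. Running a schedule costs one query per step, so finding a successful schedule of polynomial length also needs exponentially many queries.

In the other direction, trying all rounded ladders of length $N$ costs $\kappa^{O(N)}$ queries. On this class, exhaustive search over schedules is thus optimal up to a factor $O(\log d)$ in the exponent.

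The theorem rests on an embedding of arbitrary discrete minimization problems.

**Theorem 3.2.** *Let $n,q,d,\kappa,\gamma$ be as in Theorem 3.1, and let $V=\{0,\dots,q-1\}^n$. There are points $(p_v)_{v\in V}$, pairwise more than $2$ apart, and an affine map $a\mapsto f^a$ from $\mathbb R^V$ to functions with Lipschitz gradient, with the following property.*

*Suppose $a\in[0,1]^V$ and $a(v)\ge a(v^\star)+\gamma$ for all $v\ne v^\star$. Then $f^a\in\mathcal F(d,\kappa,\gamma)$, with a ladder of at most $32qn+1$ radii. Its minimizer is $p_{v^\star}$, and*

$$
f^a(x)-\min f^a\ \ge\ \min\Big\{1,\ \min_{v\in V}\big(a(v)-a(v^\star)+\|x-p_v\|^2\big)\Big\}.\tag{2}
$$

The proofs are in Appendix B. The construction has three parts.

1. **The radius controls a coordinate.** In two or more dimensions, the minimizer of a strongly convex function can move a long way under a very small smoothing. We use this to make $\sigma$ set a coordinate $z$, while leaving the rest of the objective almost unblurred.
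2. **The schedule writes digits.** As $z$ increases, one coordinate at a time is moved along an interval. Then $q$ wells appear in that coordinate and hold it in place. By choosing when to jump to the radius at which the wells appear, a schedule chooses the well. It can therefore reach any $p_v$.
3. **Every choice is globally optimal at some radius.** A further term makes the available wells take turns as the global minimizer. Each route can then be certified by a ladder, apart from its last step. Only the depths $a(v)$ at the end distinguish the correct route.

An aim of [1] is to compute smoothed objectives in closed form. Closed forms do not remove the difficulty here.

**Corollary 3.1.** *From a graph on $n$ vertices, one can compute in polynomial time a formula for a function $f\in\mathcal F(n+2,\kappa,4^{-n}/200)$ with these properties:*

- *$\kappa$ is polynomial in $n$, and $f$ has a ladder of $O(n)$ radii.*
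- *Every $f_\sigma$ with $\sigma>0$ has a formula of polynomial size in elementary functions and $\operatorname{erf}$.*
- *Any point within distance $1$ of the minimizer of $f$ yields a maximum cut by rounding.*

*Finding such a point is therefore NP-hard.*

## 4 Finding a schedule by list continuation

In Theorem 3.1 the margin is exponentially small. We now show that exponential hardness requires this.

Algorithm 1 uses the grid $r_j=\kappa e^{-j\theta}$, $0\le j\le J$, consisting of all such radii that are at least $1/(100\kappa^2)$. The spacing $\theta=\kappa^{-O(1)}$ and the tolerances are fixed in Appendix C. Put $T=\lceil C\kappa\log(\kappa/\gamma)\rceil$.

> **Algorithm 1 (List continuation)**
>
> 1. Let $\mathcal L_0=\{y_0\}$, where $y_0$ is an accurate minimizer of $f_\kappa$.
> 2. For $j=1,\dots,J$:
>    - (a) From each point of $\mathcal L_0\cup\dots\cup\mathcal L_{j-1}$, take $T$ gradient steps on $f_{r_j}$.
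>    - (b) Keep the endpoints that pass a test for being near a nondegenerate local minimizer. Reduce them to a maximal subset with pairwise distances greater than $1/2$.
>    - (c) For each remaining point, interpolate the value of its local minimum as a function of the radius on $[r_je^{-\theta},r_j]$.
>    - (d) Put a point in $\mathcal L_j$ if, at some radius in this interval, its interpolant is at least $\gamma/2$ below all the others.
> 3. From every listed point, take $T$ gradient steps on $f$. Return the lowest endpoint and the schedule that led to it from $y_0$.

**Theorem 4.1.** *For every $f\in\mathcal F(d,\kappa,\gamma)$, Algorithm 1 makes at most*

$$
\kappa^{C}\gamma^{-1/2}\log^2(1/\gamma)
$$

*queries. It returns a point of value at most $\min f+\gamma/2$ and a nonincreasing schedule of length at most $\kappa^C\log(1/\gamma)$.*

*From any $x_0\in\mathbb R^d$, run (1) at radius $\kappa$ for at least $\kappa^C\log\big((2+\|x_0\|)/\gamma\big)$ steps, then follow this schedule, and then use radius $0$. The iterates converge to the global minimizer of $f$.*

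This is a constructive version of [1, Proposition 3.1] for ladders and exact gradients. Its cost is polynomial when $\kappa$ and $1/\gamma$ are.

The proof, in Appendix C, uses two facts. The value of a nondegenerate local minimum is analytic in the radius, so logarithmically many samples determine it on a grid interval. Moreover, only $\kappa^{O(1)}\gamma^{-1/2}$ such values can each be the lowest somewhere by a margin of order $\gamma$.

Combining the upper and lower bounds gives the complexity of the class.

**Corollary 4.1.** *Let $Q(d,\kappa,\gamma)$ be the least number of queries with which an algorithm can solve every $f\in\mathcal F(d,\kappa,\gamma)$. There is an absolute constant $C$ such that, for $d\ge3$, $\kappa\ge d^{C}$ and $0<\gamma\le1/10$,*

$$
\kappa^{-C}\min\{\gamma^{-1/2},\kappa^{d/C}\}\ \le\ Q(d,\kappa,\gamma)\ \le\ \kappa^{C}\min\{\gamma^{-1/2},\kappa^{6d}\}.
$$

**Remark 4.1.** A margin alone does not make the hypothesis of [1] tractable. Basins there are defined by the existence of a schedule, so our hard objectives satisfy that hypothesis with just the two radii $\kappa$ and $0$. For the objectives used to prove Theorem 3.1, both of these radii have margin at least $1/4$. Theorem 4.1 needs the margin at the intermediate radii of a ladder as well.

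## 5 Conclusions

A short, robust, decreasing smoothing schedule can exist and still take exponentially many queries to find. This holds even when each stage of the schedule converges to the global minimizer of its smoothed objective. For ladders, a margin $\gamma$ at the intermediate radii restores tractability, and $1/2$ is the optimal exponent of $1/\gamma$.

We have not optimized the powers of $\kappa$. We also leave open the dependence on $\gamma$ when smoothed values must be estimated by sampling.

# Appendix

## A Proofs of Background Results

**Proof of Lemma 2.1.** Let $u\sim N(0,I/2)$, so that $\nabla f_\sigma(x)=E\nabla f(x+\sigma u)$. This gives the smoothness of $f_\sigma$ and the first bound in (a). The second follows by averaging

$$
|f(x+\sigma u)-f(x)-\sigma\langle\nabla f(x),u\rangle|\le\kappa\sigma^2\|u\|^2/2 .
$$

For (b), note that $\nabla^2f$ exists almost everywhere and has norm at most $\kappa$. Differentiating the Gaussian density gives

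$$
\frac{\partial}{\partial\log\sigma}\nabla^2f_\sigma(x)=E\big[(2\|u\|^2-d)\nabla^2f(x+\sigma u)\big].
$$

The factor $2\|u\|^2-d$ has mean $0$ and variance $2d$, which proves (b).

For (c), the first two derivatives of $R_\sigma$ along a unit vector $e$ are

$$
\frac2\sigma E\big[\langle u,e\rangle R(x+\sigma u)\big]
\quad\text{and}\quad
\frac1{\sigma^2}E\big[(4\langle u,e\rangle^2-2)R(x+\sigma u)\big].
$$

Now use $E\langle u,e\rangle^2=1/2$. ∎

**Proof of Lemma 2.2.** Strong convexity gives

$$
\|y-x_k^\star\|\le\|\nabla f_{\sigma_k}(y)\|\qquad(y\in B_k).\tag{3}
$$

Take $y=x_{k-1}^\star$. By Lemma 2.1(a), the right side is at most $\kappa\sqrt d\,(\sigma_{k-1}-\sigma_k)$. Summing over $k$ proves (a).

On $B_k$, the Lipschitz map $x\mapsto x-\eta\nabla f_{\sigma_k}(x)$ has derivative between $0$ and $(1-\eta)I$ almost everywhere. It fixes $x_k^\star$. Hence, if $x_{t-1}\in B_k$,

$$
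\|x_t-x_k^\star\|\le(1-\eta)\|x_{t-1}-x_k^\star\|+\eta\delta .
$$

The radius of $B_k$ is at least $1\ge\delta$, so (b) follows by induction. ∎

## B Proofs of the Hardness Results

Write points of $\mathbb R^d$ as $(x,z,y)\in\mathbb R^n\times\mathbb R\times\mathbb R^{d-n-1}$. The objective will be

$$
f^a(x,z,y)=G(x,z)+D(z,y),
$$

where only $G$ depends on $a$. In this appendix, *polynomially bounded* means at most $(nq)^{C}$.

### B.1 The wells

Put

$$
h=32q,\qquad b=4h,\qquad w=32h,\qquad m=nb,\qquad \Lambda=\{0,w,\dots,(q-1)w\}.
$$

Choose the following $C^2$ piecewise polynomial functions of one variable.

- $U(s)=\operatorname{dist}(s,\Lambda)^2$ when this distance is at most $w/4$, and $U(s)\ge w^2/16$ elsewhere.
- $\psi_0,\dots,\psi_{q-1}$ are nonnegative and sum to $1$, and $\psi_e=1$ within distance $w/4$ of $ew$.
- $\pi_0,\dots,\pi_m$ are nonnegative and sum to $1$, and $\pi_j=1$ on $[j-\frac13,j+\frac13]$. Only $\pi_j$ and $\pi_{j+1}$ are nonzero on $[j,j+1]$. Also $\pi_0=1$ to the left of $0$, and $\pi_m=1$ to the right of $m$.
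- $\phi$ is nondecreasing, equals the identity on $[-2qw,2qw]$, and satisfies $|\phi(s)|\le\min\{|s|,3qw\}$. It acts on vectors coordinatewise.

Splines of fixed degree give such functions with polynomially bounded first and second derivatives. For $U$, these bounds are needed only on $[-3qw,3qw]$.

We call $j\in\{0,\dots,m\}$ a *stage*. For $j=(i-1)b+e$, with $1\le i\le n$ and $0\le e<b$, define

$$
E_j(x)=\sum_{l<i}U(x_l)+\big(x_i-\min\{eh,(q-1)w\}\big)^2+\sum_{l>i}x_l^2 .
$$

For the last stage, put $E_m(x)=\sum_lU(x_l)$. A coordinate is *locked* at stage $j$ if it enters $E_j$ through $U$.

Let $X_j$ be the finite zero set of $E_j$. In particular, $X_m=wV$. Within distance $w/4$ of $\xi\in X_j$, we have $E_j(x)=\|x-\xi\|^2$. For every $x$,

$$
E_j(\phi(x))\ge\min\{\operatorname{dist}(x,X_j)^2,\,2\}.\tag{4}
$$

Indeed, each term of $E_j(\phi(x))$ either equals the corresponding term of $\operatorname{dist}(x,X_j)^2$ or is at least $2$.

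Next define

$$
\ell(x)=\frac1{8w}\sum_{l=1}^nq^{-l}x_l,\qquad H^a(x)=\sum_{v\in V}a(v)\prod_{l=1}^n\psi_{v_l}(x_l).
$$

The linear function $\ell$ is $1$-Lipschitz and maps $X_j$ into $[0,1/8]$. Two points of $X_j$ differ only in locked coordinates, which $\ell$ reads as digits in base $q$. Therefore

$$
|\ell(\xi)-\ell(\xi')|\ge q^{-n}/8\qquad(\xi\ne\xi'\text{ in }X_j).\tag{5}
$$

The function $H^a$ equals $a(v)$ wherever $\|x-wv\|_\infty\le w/4$.

Finally, set

$$
\widehat G(x,z)=\sum_{j=0}^m\pi_j(z)E_j(x)+\sum_{j=1}^{m-1}\pi_j(z)\big(z-j-\ell(x)\big)^2+\pi_m(z)H^a(x),
$$

$$
G(x,z)=\widehat G(\phi(x),z)+\|x\|^2-\|\phi(x)\|^2 .
$$

The function $G$ is affine in $a$, and it agrees with $\widehat G$ when $\|x\|_\infty\le2qw$.

Assume from now on that $a\in[0,1]^V$. Then $G(x,z)\ge\widehat G(\phi(x),z)\ge0$. There is a polynomially bounded $B\ge2$, independent of $a$, such that

$$
\big|G(x,z)-\|x\|^2\big|\le B,\qquad\|\nabla^2G\|\le B .
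$$

The exponentially many terms of $H^a$ cause no difficulty here. In any partial derivative, the undifferentiated factors sum to $1$ in each coordinate.

Put $\varepsilon=10^{-6}q^{-2n}$, and let $u\sim N(0,I_{n+1}/2)$. Choose $\bar\sigma>0$ so that, for $\sigma\le\bar\sigma$,

$$
B(n+1)\sigma^2\le10^{-3},\qquad
B\,E\Big[(1+\|\sigma u\|^2)\,\mathbf 1_{\{\|\sigma u\|>1/10\}}\Big]\le\varepsilon .
$$

The expectation is at most $Ce^{-1/(C\sigma^2)}$ once $\sigma^2\le1/(Cn)$. We can therefore take $1/\bar\sigma$ polynomially bounded.

**Lemma B.1.** *Let $\sigma\le\bar\sigma$ and $p\in\mathbb R^{n+1}$.*

*(a) $|G_\sigma(p)-G(p)|\le10^{-3}$.*

*(b) If $G$ equals a quadratic polynomial $P$ on $B(p,1/10)$, then*

$$
\Big|G_\sigma(p)-P(p)-\tfrac{\sigma^2}4\operatorname{tr}\nabla^2P\Big|\le\varepsilon .
$$

*(c) If $\nabla_{xx}^2G\succeq2I$ on $B(p,1/10)$, then $\nabla_{xx}^2G_\sigma(p)\succeq\frac32I$.*

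*Proof.* Part (a) is the second bound of Lemma 2.1(a), applied in dimension $n+1$.

For (b), we have $P_\sigma=P+\frac{\sigma^2}4\operatorname{tr}\nabla^2P$. The difference $G-P$ vanishes on $B(p,1/10)$ and has Hessian of norm at most $2B$. Thus $|G-P|(p+\sigma u)\le B\|\sigma u\|^2\mathbf 1_{\{\|\sigma u\|>1/10\}}$, and we take expectations.

For (c), averaging the Hessian loses at most $(B+2)\Pr(\|\sigma u\|>1/10)\le2\varepsilon$. ∎

### B.2 Controlling a coordinate with the radius

Put $A=400B^2$, $\alpha=16m^2/\cos(1/8)$ and $\omega=4m/\bar\sigma$. Define

$$
D(z,y)=A\Big[z^2+(1+\alpha\omega^2)\|y\|^2-\alpha\sin\Big(\frac z{8m}\Big)\cos(\omega y_1)\Big].
$$

**Lemma B.2.** *Every $D_\sigma$ is $A$-strongly convex, with minimizer $(t(\sigma),0)$. The function $t$ is a decreasing homeomorphism from $[0,\infty)$ onto $(0,m]$, and $t(\bar\sigma)<1$.*

*Proof.* Along a direction $(\dot z,\dot y)$, the second derivative of the trigonometric term in brackets has absolute value at most

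$$
\alpha\Big(\frac{|\dot z|}{8m}+\omega|\dot y_1|\Big)^2\le\dot z^2+2\alpha\omega^2\dot y_1^2 .
$$

Hence $\nabla^2D\succeq AI$, and smoothing preserves this bound.

Smoothing adds a constant to the quadratic part. It multiplies the trigonometric term by

$$
\lambda(\sigma)=\exp\Big(-\frac{\sigma^2}4\Big(\omega^2+\frac1{64m^2}\Big)\Big).
$$

Thus a point $(t,0)$ with $t\in(0,m]$ is stationary exactly when

$$
\frac t{\cos(t/(8m))}=\lambda(\sigma)\,\frac m{\cos(1/8)} .
$$

The left side increases from $0$ to $m/\cos(1/8)$ on $[0,m]$. This gives the homeomorphism. Finally, $t(\bar\sigma)\le me^{-4m^2}/\cos(1/8)<1$. ∎

Write $\Phi_\sigma=f^a_\sigma-\min D_\sigma$. By the lemma,

$$
\Phi_\sigma(x,z,y)\ge G_\sigma(x,z)+\tfrac A2\big((z-t(\sigma))^2+\|y\|^2\big),\tag{6}
$$

with equality when $(z,y)=(t(\sigma),0)$. In particular, $\Phi_\sigma\ge2$ whenever $|z-t(\sigma)|>1/10$.

### B.3 Proof of Theorem 3.2

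All parameters above are polynomially bounded. For $C_0$ large enough, $f^a$ is therefore $\kappa$-smooth and $\kappa\ge200(B+A\alpha)$. Put $p_v=(wv,m,0)$.

**The radii.** For $i=1,\dots,n$, visit the stages

$$
j=(i-1)b+e,\qquad e=0,1,\dots,32v_i^\star ,
$$

and finish at stage $m$. This route has at most $32qn+1$ stages. To a visited stage $j<m$, attach the point

$$
\xi=(wv_1^\star,\dots,wv_{i-1}^\star,\ eh,\ 0,\dots,0)\in X_j .
$$

Each visited stage receives a radius and a reference point.

| Stage | Radius $\sigma$ | Reference point $p$ |
|---|---|---|
| $j=0$ | $\kappa$ | the origin |
| $0<j<m$ | the solution of $t(\sigma)=j+\ell(\xi)$ | $(\xi,\ j+\ell(\xi),\ 0)$ |
| $j=m$ | $0$ | $p_{v^\star}$ |

By Lemma B.2, these radii are strictly decreasing, and all but the first are at most $\bar\sigma$. We first show that, at each of them, every global minimizer is within $1/100$ of $p$ and (L3) holds.

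**The first radius.** The function $f^a$ is a quadratic form with Hessian at least $2I$, plus a function bounded by $B+A\alpha$. By Lemma 2.1(c), $f^a_\kappa$ is $1$-strongly convex and $\|\nabla f^a_\kappa(0)\|\le1/100$. Its minimizer is therefore within $1/100$ of the origin. This gives (L1), and (L3) with margin $1/2$.

**The last radius.** Here $t(0)=m$. By (4) and (6), $\Phi_0\ge2$ unless $|z-m|\le1/10$ and $\|x-wv\|^2<2$ for some $v$. In that case $G=\|x-wv\|^2+a(v)$, so

$$
\Phi_0(x,z,y)\ge a(v)+\|(x,z,y)-p_v\|^2 .
$$

Since $\Phi_0(p_{v^\star})=a(v^\star)\le1$, the minimizer is $p_{v^\star}$. Both (2) and (L3) follow.

**An intermediate radius.** Write $t=j+\ell(\xi)$. For $\xi'\in X_j$, let

$$
\mathcal N(\xi')=\{(x,z,y):\ \|x-\xi'\|\le\tfrac12,\ |z-t|\le\tfrac1{10}\}.
$$

Outside the union of these sets, $\Phi_\sigma\ge1/5$. This follows from (6) when $|z-t|>1/10$. Otherwise $\pi_j(z)=1$, and it follows from (4) and Lemma B.1(a).

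Because $\frac18+\frac1{10}+\frac1{10}<\frac13$, on the $1/10$-neighborhood of $\mathcal N(\xi')$ we have

$$
G(x,z)=\|x-\xi'\|^2+(z-j-\ell(x))^2 .
$$

The Hessian of this quadratic does not depend on $\xi'$. Lemma B.1(b) and (6) therefore give a constant $c_\sigma\in[0,10^{-3}]$, the same for all $\xi'$, such that $\Phi_\sigma(p)\le c_\sigma+\varepsilon$ and

$$
\Phi_\sigma\ge c_\sigma-\varepsilon+\|x-\xi'\|^2+(z-j-\ell(x))^2+(z-t)^2+\|y\|^2
\quad\text{on }\mathcal N(\xi').\tag{7}
$$

If $\xi'\ne\xi$, write

$$
\ell(\xi')-\ell(\xi)=\big(\ell(\xi')-\ell(x)\big)-\big(z-j-\ell(x)\big)+(z-t).
$$

By Cauchy–Schwarz, (5) and (7),

$$
\Phi_\sigma-\Phi_\sigma(p)\ge\frac{q^{-2n}}{192}-2\varepsilon\ge\gamma\quad\text{on }\mathcal N(\xi').
$$

On $\mathcal N(\xi)$, inequality (7) gives

$$
\Phi_\sigma-\Phi_\sigma(p)\ge\|(x,z,y)-p\|^2-2\varepsilon .
$$

Hence the global minimum is attained, and only within distance $\sqrt{2\varepsilon}<1/100$ of $p$. The same estimates prove (L3).

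**Strong convexity.** It remains to prove (L2). Suppose $\|x\|_\infty<2qw$. Then $\nabla_{xx}^2G(x,z)\succeq2I$, provided that every coordinate locked at a stage $j'$ with $\pi_{j'}(z)>0$ is within $w/4$ of $\Lambda$. Indeed, each such $E_{j'}$ has Hessian $2I$, the terms containing $\ell$ are convex in $x$, and $H^a$ has zero Hessian if it contributes.

There are two kinds of transition on the route.

- *Arrival at stage $(i-1)b+e$ with $e\ge1$.* The two reference points are at most $h+2$ apart. The $1/10$-neighborhood of the ball in (L2) therefore lies in $B(p,2h)$. Since $e\le h-32$, this ball has $z\le(i-1)b+3h<ib-1$. Only coordinates $l<i$ can be locked there, and they are within $2h\le w/4$ of $\Lambda$.
- *Arrival at stage $ib$.* The two reference points have the same $x$-component, which lies in $\Lambda^n$, and they are at most $b+1$ apart. The $1/10$-neighborhood of the ball in (L2) lies in $B(p,2b)$. Since $2b=w/4$, every coordinate of $x$ is within $w/4$ of $\Lambda$ there.

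In both cases $\|x\|_\infty<2qw$. Lemma B.1(c) gives $\nabla_{xx}^2G_\sigma\succeq\frac32I$ on the ball in (L2). There, the second derivative of $f^a_\sigma$ along $(\dot x,\dot z,\dot y)$ is at least

$$
\tfrac32\|\dot x\|^2-2B\|\dot x\||\dot z|-B\dot z^2+A(\dot z^2+\|\dot y\|^2)
\ \ge\ \|\dot x\|^2+(A-2B^2-B)\dot z^2+A\|\dot y\|^2 .
$$

Since $A=400B^2$, this proves (L2). ∎

### B.4 Proof of Theorem 3.1

Put $S=q^n$ and $\nu^{-2}=128\log(24S)$. Let $g$ be a standard Gaussian vector in $\mathbb R^V$. Consider the distributions

$$
P_0:\ a=\tfrac34\mathbf 1+\nu g,\qquad P_v:\ a=\tfrac34\mathbf 1+\nu g-\tfrac12\mathbf 1_{\{v\}}\quad(v\in V).
$$

Run the algorithm on $f^a$, stopping it after $Q$ queries if necessary. Let $\hat v$ index the point $p_v$ nearest to its output.

With probability at least $1-2Se^{-1/(128\nu^2)}=11/12$, we have $\|\nu g\|_\infty\le1/8$. Under $P_v$, this event implies that $a\in[0,1]^V$ and that $v$ minimizes $a$ by a gap of at least $1/4$. Theorem 3.2 then applies. By (2), an output of value at most $\min f^a+1/10$ lies within distance $1$ of $p_v$. Hence

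$$
P_v(\hat v=v)\ge\tfrac23-\tfrac1{12}=\tfrac7{12}.\tag{8}
$$

Because $f^a$ is affine in $a$, each query reveals $d+1$ linear functionals of $a$. Put $K=(d+1)Q$. If $K\ge S$, there is nothing to prove. Otherwise, apply Gram–Schmidt as the queries arrive, adding measurements if necessary. The algorithm's output is then determined by its random seed and by $K$ observations

$$
Y_i=\langle e_i,\ a-\tfrac34\mathbf 1\rangle ,
$$

where $e_1,\dots,e_K$ are adaptively chosen orthonormal vectors.

Conditionally on the past, $Y_i$ has law $N(0,\nu^2)$ under $P_0$ and law $N(-e_i(v)/2,\nu^2)$ under $P_v$. Let $\mathrm{KL}_v$ be the relative entropy of the law of the seed and observations under $P_0$ with respect to their law under $P_v$. The chain rule gives

$$
\frac1S\sum_v\mathrm{KL}_v=\frac1S\sum_vE_0\sum_{i=1}^K\frac{e_i(v)^2}{8\nu^2}=\frac K{8\nu^2S}.
$$

By Pinsker's and Jensen's inequalities,

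$$
\frac1S\sum_vP_v(\hat v=v)\le\frac1S+\sqrt{\frac K{16\nu^2S}} .
$$

Since $S\ge2$, comparison with (8) gives $K\ge\nu^2S/9$. This is the stated bound. ∎

### B.5 Proof of Corollary 3.1

Take $q=2$ and $d=n+2$. For a graph with edge set $\mathcal E$, put

$$
a(v)=\frac1{|\mathcal E|+1}\Big(\#\{\{i,l\}\in\mathcal E:v_i=v_l\}+\sum_{l=1}^n2^{-l}v_l\Big).
$$

Then $a\in[0,1]^V$. Its values at distinct points differ by at least $2^{-n}/(|\mathcal E|+1)\ge4^{-n}/200$. Its minimizer is a maximum cut, and Theorem 3.2 applies.

The function $a$ is a multilinear polynomial of degree two. The function $H^a$ is the same polynomial evaluated at $(\psi_1(x_l))_{l\le n}$. Consequently $f^a$ is an explicit sum of polynomially many products of at most three univariate factors. Each factor is a piecewise polynomial of bounded degree, a sine or a cosine. The Gaussian integral of such a product splits into one-dimensional integrals, each expressible in elementary functions and $\operatorname{erf}$. ∎

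## C Proofs for List Continuation

Put $r_{\min}=1/(100\kappa^2)$. Throughout this appendix, $f$ is $\kappa$-smooth.

### C.1 Values of local minima

**Lemma C.1.** *There is a number $M$, depending only on $\kappa$, with $100\kappa^3\le M\le\kappa^C$ and the following property. Suppose $r\in[r_{\min},\kappa]$ and $\|\nabla f_r(y)\|\le1$. Then*

$$
\Psi(z,\tau)=f_{re^\tau}(y+z)-f_r(y)
$$

*extends holomorphically to the ball of radius $r_{\min}$ about the origin of $\mathbb C^{d+1}$. On the ball of half that radius, $\Psi$ and its first three derivatives have norm at most $M$.*

*Proof.* For real arguments, $\Psi(z,\tau)$ is the integral in $u$ of $f(y+ru)-f_r(y)$ against the kernel

$$
\pi^{-d/2}e^{-d\tau}\exp\Big(-e^{-2\tau}\sum_{i=1}^d(u_i-z_i/r)^2\Big).
$$

On the complex ball, $\|z/r\|\le1$ and $|\tau|\le1/(100d)$, so $|e^{-2\tau}-1|\le1/(40d)$. It follows that

$$
\operatorname{Re}\Big(e^{-2\tau}\sum_i(u_i-z_i/r)^2\Big)\ge\Big(1-\frac1{40d}\Big)\|u-\operatorname{Re}z/r\|^2-2 .
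$$

The modulus of the kernel is thus at most an absolute constant times a Gaussian density. That density has mean of norm at most $1$ and covariance at most $I$.

By Lemma 2.1(a) and the smoothness of $f_r$,

$$
|f(y+ru)-f_r(y)|\le\kappa dr^2/4+r\|u\|+\kappa r^2\|u\|^2/2 .
$$

So the integral is holomorphic and bounded by $C\kappa^4$. Cauchy's estimates give the derivative bounds. ∎

Fix

$$
\rho=\frac1{100M},\qquad\theta=\frac{\rho}{1000M}.
$$

Call $y$ *regular at radius $r$* if $\|\nabla f_r(y)\|\le\rho/100$ and $\nabla^2f_r(y)\succeq I/4$.

The test in step 2(b) first checks the gradient bound. It then computes a symmetric estimate of the Hessian with error at most $1/8$, and accepts if this estimate is at least $3I/8$. By Lemma C.1, $d$ differences of gradients suffice for the estimate. Every accepted point is regular. Every point that meets the gradient bound and has Hessian at least $I/2$ is accepted.

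**Lemma C.2.** *Let $y$ be regular at $r\in[r_{\min},\kappa]$. For $\tau\in[-\theta,0]$, the function $f_{re^\tau}$ has a unique stationary point in $B(y,\rho)$. Let $W_y(\tau)$ be its value at that point. Then*

$$
\theta|W_y'|\le M,\qquad\theta^2|W_y''|\le M\qquad\text{on }[-\theta,0].
$$

*Moreover, $O(\kappa\log^2(\kappa/\gamma))$ queries determine a polynomial within $\gamma/8$ of $W_y$ on this interval.*

*Proof.* Let $H=\nabla^2f_r(y)$. For complex $\|z\|\le\rho$ and $|\tau|\le10\theta$, Lemma C.1 gives

$$
\|\nabla_z^2\Psi(z,\tau)-H\|\le2M\rho=1/50 .
$$

The map $z\mapsto z-H^{-1}\nabla_z\Psi(z,\tau)$ is therefore $1/2$-Lipschitz on the complex ball $\|z\|\le\rho$. It moves $0$ by at most $4(\rho/100+10M\theta)=8\rho/100$. Hence it has a unique fixed point $z(\tau)$ in the ball, and $\|z(\tau)\|\le\rho/4$.

As a uniform limit of iterates, $z(\tau)$ is holomorphic, and it is real for real $\tau$. So

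$$
W_y(\tau)-f_r(y)=\Psi(z(\tau),\tau)
$$

is holomorphic and bounded by $M$ on $|\tau|<10\theta$. Cauchy's estimates give

$$
\theta^l|W_y^{(l)}|/l!\le M9^{-l}\quad\text{on }[-\theta,0],\qquad l\ge1 .
$$

This proves the derivative bounds. It also shows that interpolation at $l=O(\log(M/\gamma))$ Chebyshev nodes has error at most $\gamma/16$.

The Lebesgue constant of these nodes is at most $l$. It therefore suffices to compute each nodal value to within $\gamma/(16l)$. For real $\tau$, the function $f_{re^\tau}$ is $1/5$-strongly convex on $B(y,\rho)$. Gradient descent from $y$ stays in $B(y+z(\tau),\rho/4)$ and contracts by a factor $1-\eta/5$ per step. Each node thus costs $O(\kappa\log(\kappa/\gamma))$ queries. ∎

These polynomials are the interpolants of step 2(c).

**Lemma C.3.** *Every list satisfies $|\mathcal L_j|\le1+\sqrt{6M/\gamma}$.*

*Proof.* Rescale $[-\theta,0]$ to $[0,1]$. Let $W_1,\dots,W_K$ be the value functions of the points in $\mathcal L_j$, so that $|W_i'|,|W_i''|\le M$. By step 2(d) and the interpolation error, each $W_i$ is at least $\gamma/4$ below all the others at some point $t_i$.

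The points $t_i$ are distinct. Order the functions so that $t_1<\dots<t_K$, and put $\Delta_i=t_{i+1}-t_i$. The difference $W_i-W_{i+1}$ increases by at least $\gamma/2$ from $t_i$ to $t_{i+1}$. By the mean value theorem and the bound on second derivatives,

$$
W_i'(t_i)-W_{i+1}'(t_{i+1})\ge\frac\gamma{2\Delta_i}-M\Delta_i .
$$

Sum over $i$. The left sides telescope to at most $2M$. Since $\sum_i\Delta_i\le1$, Cauchy–Schwarz gives $\sum_i1/\Delta_i\ge(K-1)^2$. Hence $2M\ge\gamma(K-1)^2/2-M$. ∎

### C.2 Proof of Theorem 4.1

In step 1, use gradient descent to compute $y_0$ within distance

$$
\delta_0=2^{-(J+1)T}\rho/(100\kappa)
$$

of $x_1^\star$. Since $J\le\kappa^C$, this takes at most $\kappa^C\log(1/\gamma)$ queries. Lemmas C.2 and C.3 then give the total query bound. The returned schedule is nonincreasing and has at most $(J+1)T$ steps.

Fix a ladder with margin $\gamma$. For $\sigma_k\ge r_{\min}$, let $j(k)$ be the index $j$ with $r_je^{-\theta}<\sigma_k\le r_j$. For this $j$, Lemma 2.1 gives

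$$
\|\nabla f_{r_j}-\nabla f_{\sigma_k}\|\le\kappa^3\theta,\qquad
\|\nabla^2f_{r_j}-\nabla^2f_{\sigma_k}\|\le\tfrac12 .\tag{9}
$$

Together with (3), this shows that

$$
y\in B_k\text{ and }y\text{ regular at }r_j\quad\Longrightarrow\quad\|y-x_k^\star\|\le\tfrac1{100}.\tag{10}
$$

**The lists follow the ladder.** We prove by induction that, whenever $\sigma_k\ge r_{\min}$, the list $\mathcal L_{j(k)}$ contains a point within $1/100$ of $x_k^\star$. For $k=1$ this point is $y_0$, which is regular at $r_0$.

Let $y$ be the point obtained for $k-1$, so that $y\in B_k$. If $j(k)=j(k-1)$, then (10) shows that the same point works for $k$.

Otherwise put $j=j(k)$. Step 2(a) runs gradient descent on $f_{r_j}$ from $y$. By (9) and Lemma 2.2(b), the gradient step maps $B_k$ into itself. By (9), it is also a contraction there, with factor $1-\eta/2$. The radius of $B_k$ is at most $\kappa^3+1$. After $T$ steps, the endpoint therefore has gradient of norm at most $\rho/100$ and Hessian at least $I/2$. It is accepted, and by (10) it is within $1/100$ of $x_k^\star$.

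After the reduction in step 2(b), some retained point $y'$ is within $1/2$ of this endpoint. It lies in $B_k$, so by (10) it too is within $1/100$ of $x_k^\star$. Every other retained point $y''$ is more than $1/2$ from $y'$.

Put $\tau=\log(\sigma_k/r_j)$. The only stationary point of $f_{\sigma_k}$ in $B(x_k^\star,1)$ is $x_k^\star$. The stationary point that Lemma C.2 attaches to $y'$ is therefore $x_k^\star$. The one attached to $y''$ is different, so it lies outside $B(x_k^\star,1)$. By (L3),

$$
W_{y''}(\tau)\ge W_{y'}(\tau)+\gamma .
$$

The interpolants preserve a gap of at least $3\gamma/4$. Hence $y'\in\mathcal L_j$, which completes the induction.

**Radii below the grid.** Let $k$ be the first index with $\sigma_k<r_{\min}$. For $l\ge k$, Lemma 2.1(a) gives

$$
\|\nabla f_{\sigma_l}-\nabla f_{\sigma_k}\|\le1/100 .
$$

We claim that $\|x_l^\star-x_k^\star\|\le1/100$ for all $l\ge k$. If this holds for $l-1$, then $x_k^\star\in B_l$, and (3) gives it for $l$.

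Step 3 runs gradient descent on $f$ from the listed point near $x_{k-1}^\star$. Apply Lemma 2.2(b) with index $k$ and $\delta=1/100$. Within $O(\kappa\log\kappa)$ steps, the iterates come within $1/50$ of $x_k^\star$, and so they enter $B(x_N^\star,1)$. They then converge linearly to $x_N^\star$. After $T$ steps, their value is at most $\min f+\gamma/2$.

The returned endpoint is at least as low. By (L3) it lies in $B(x_N^\star,1)$. By strong convexity, it is within $\sqrt\gamma<1/2$ of $x_N^\star$.

**Other initial points.** From any $x_0$, the stated number of steps at radius $\kappa$ gives a point within $\delta_0$ of $x_1^\star$, and hence within $2\delta_0$ of $y_0$. Every step of (1) is a $2$-Lipschitz map. Following the returned schedule from this point therefore ends within $1/50$ of the returned endpoint. That is inside $B(x_N^\star,1)$, and Lemma 2.2(b) gives convergence at radius $0$. ∎

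### C.3 Proof of Corollary 4.1

**Upper bound.** If $\gamma^{-1/2}\le\kappa^{6d}$, then $\log(1/\gamma)\le12d\log\kappa$, and Theorem 4.1 gives the bound.

Otherwise, note that $\|x_N^\star\|\le2\kappa^3$ by Lemma 2.2(a). The ball of this radius has a $1$-net of at most $(1+4\kappa^3)^d\le\kappa^{6d}$ points. Take $O(\kappa\log\kappa)$ gradient steps on $f$ from each point of the net, and return the lowest endpoint. Lemma 2.2(b) shows that this solves $f$.

**Lower bound.** Take $C\ge2C_0$ and $q=\lfloor\kappa^{1/(2C_0)}\rfloor$. Then $q\ge d$ and $(dq)^{C_0}\le\kappa$. Also $q\ge\kappa^{1/(4C_0)}$, so $q^{d-2}\ge\kappa^{d/(12C_0)}$.

Let $n$ be the largest integer in $[1,d-2]$ with $q^{-2n}/200\ge\gamma$. Then

$$
q^n\ge\min\{q^{d-2},\ \gamma^{-1/2}/(15q)\}.
$$

Since $\mathcal F(d,\kappa,q^{-2n}/200)\subseteq\mathcal F(d,\kappa,\gamma)$, Theorem 3.1 gives the result.

If no such $n$ exists, then $\gamma^{-1/2}<15q$, and it suffices to show that one query is needed. This holds because the class contains $\|x-e\|^2$ and $\|x+e\|^2$ for a unit vector $e$, and no point is within $1/10$ of optimal for both. ∎
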